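\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CM}{\mathcal{C}_{M,c}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\lag}{\mathcal{L}}
\newcommand{\SKKT}{S_{\rm KKT}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\onabla}{\overline\nabla}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\gph}{gph}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\title{How many subspaces does it take to separate the Aubin property of the KKT-mapping from strong regularity?}
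\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In composite optimization, the Aubin property of the KKT-mapping is known to imply strong regularity when the SC derivative of the outer subdifferential consists of one subspace. We prove that this remains true for up to three subspaces, for an arbitrary convex outer function and at an arbitrary KKT point. Both properties then reduce to comparing the signs of determinants. More generally, it suffices that the differences of the limiting Jacobians of the proximal mapping span a space with finitely many rank-one lines. With four subspaces the determinants still characterize the Aubin property. Strong regularity, however, can then no longer be decided from the SC derivative, even together with the limiting coderivative.
\end{abstract}

\section{Introduction}

We study the composite problem
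\begin{equation}\label{EqP}
\min\ f(x)+g(F(x))
\end{equation}
with $C^2$ data $f:\R^n\to\R$, $F:\R^n\to\R^m$ and a proper, lower semicontinuous (l.s.c.) convex function $g:\R^m\to\R\cup\{\infty\}$. With $\lag(x,y^*):=f(x)+\ip{y^*,F(x)}$, its KKT-mapping under canonical perturbations is
\[
\SKKT(a^*,b):=\{(x,y^*)\mid \nabla_x\lag(x,y^*)=a^*,\ y^*\in\partial g(F(x)+b)\}.
\]
Fix $(\bar x,\bar y^*)\in\SKKT(0,0)$. We speak of \emph{strong regularity} if $\SKKT$ has a single-valued Lipschitzian localization around $((0,0),(\bar x,\bar y^*))$. This implies the Aubin property, and much work has gone into the converse.

Most positive results rest on the structure of $g$. Dontchev and Rockafellar \cite{DR} treated polyhedral constraints, and Ma and Sun \cite{MS} recently covered all $C^2$-cone reducible sets. Ouyang and Milzarek \cite{OM} gave a second subderivative criterion for passing from metric to strong metric regularity of subdifferentials of definable prox-regular functions. Some assumption is needed, as the counterexamples in \cite[Example BE.4]{KK} and \cite{MS} show.

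Gfrerer and Outrata \cite[Theorem 4.3]{GO26} use an assumption of a different kind. They allow every $g$, but require that the subspace containing (SC) derivative $\Sp(\partial g)(F(\bar x),\bar y^*)$ has exactly one element. In this case the solution is even strictly differentiable, so that the simplest failure of strict complementarity is already excluded. Their theorem suggests the following question.
\begin{quote}
\emph{How many elements may the SC derivative have, if nothing else is known about $g$, before the Aubin property ceases to imply strong regularity?}
\end{quote}

The answer is three, in all dimensions. Up to this number, both properties are equivalent to the coherent orientation of the linearized KKT systems, a test familiar from the polyhedral theory \cite{Rob}. We deduce this from a theorem which also admits infinite SC derivatives and only asks for finitely many \emph{kink directions} (Definition \ref{DefKink}). For four elements we prove that coherent orientation still characterizes the Aubin property. The function in \cite[Example BE.4]{KK} has four Hessians, so it turns out to be a smallest counterexample. We construct a strongly regular twin of it with the same SC derivative and the same limiting coderivative. Hence no criterion in terms of these two objects can characterize strong regularity in general.

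A finite SC derivative does not make $g$ piecewise smooth. It restricts only the limits of tangent spaces at one point, and the proximal mapping need not be directionally differentiable. Arguments that count pieces, such as the one of Kuhn and L\"owen \cite{KL}, are therefore unavailable. We show instead that non-injectivity of a metrically regular gradient mapping survives blow-up. The blow-ups are sums of functions of one variable, and we exclude their branching by a topological argument.

Several ideas are borrowed. The use of blow-ups and rank-one matrices, as well as the building block of our twin, comes from the theory of microstructure, where a threshold between three and four matrices occurs in a different problem; see \cite{Mu}. That coherent orientation suffices for the Aubin property follows from classical results on mappings of bounded distortion \cite{MV,Ri}. Guerra and Tione \cite{GT} used such results to show that a sign condition on the Hessian determinant forces a constant Morse index, which by the above counterexample does not give injectivity. The application of Smith theory to branch sets goes back to \v{C}ernavski\u{\i}, cf.\ \cite{Va}.

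Section 2 collects the definitions and the quoted results. Section 3 contains the analysis of gradient mappings, and Section 4 applies it to $\SKKT$.

Our notation is as follows. $\B(z,r)$ is the closed Euclidean ball, matrices carry the operator norm, and $\rge(P,W):=\{(Pp,Wp)\mid p\in\R^m\}$ for $m\times m$ matrices $P,W$. We write $\Sym^s$ for the symmetric $s\times s$ matrices and $\Sym(\Pi)$ for those with range in a subspace $\Pi\subset\R^s$. The B-differential $\onabla\Phi(z)$ of a Lipschitzian mapping $\Phi$ consists of the limits of $\nabla\Phi(z_k)$ along points of differentiability $z_k\to z$. We put $\onabla^2h:=\onabla(\nabla h)$.

\section{Preliminaries}

\subsection{SC derivatives and kink directions}

Consider the points of $\gph\partial g$ at which the tangent cone is an $m$-dimensional subspace. The SC derivative $\Sp(\partial g)(\bar y,\bar y^*)$ is the set of all limits of these subspaces as the point tends to $(\bar y,\bar y^*)$. By \cite[Proposition 3.17]{GO22},
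\begin{equation}\label{EqSC}
\Sp(\partial g)(\bar y,\bar y^*)=\{\rge(B,I-B)\mid B\in\J\},\qquad \J:=\onabla\prox_g(\bar y+\bar y^*)\subset\Sym^m .
\end{equation}
Different matrices $B$ give different subspaces. The subspaces also correspond one-to-one to the forms in the quadratic bundle of $g$, see \cite[Section 2.3]{GO26}, so one may count those instead.

\begin{definition}\label{DefKink}
For $\emptyset\ne\K\subset\Sym^s$ let $V(\K):={\rm span}\{K-K'\mid K,K'\in\K\}$. A line $\R a$, $a\neq0$, is a \emph{kink direction} of $\K$ if $aa^T\in V(\K)$. The kink directions of the SC derivative \eqref{EqSC} are those of $\J$.
\end{definition}

The name reflects that the Hessian of a piecewise smooth $C^1$ function jumps by a multiple of $aa^T$ across a hypersurface with normal $a$.

\begin{lemma}\label{LemKink}
Let $\emptyset\ne\K\subset\Sym^s$.
\begin{enumerate}
\item[(i)] If three distinct kink directions lie in a plane $\Pi$, then $\Sym(\Pi)\subset V(\K)$, and so there are infinitely many kink directions.
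\item[(ii)] If $\dim V(\K)\le4$ and there are infinitely many kink directions, then $\Sym(\Pi)\subset V(\K)$ for some plane $\Pi$.
\end{enumerate}
In particular, a set of at most three matrices has finitely many kink directions. So does a set $\K$ of four matrices, unless $V(\K)=\Sym(\Pi)$ for a plane $\Pi$.
\end{lemma}

\begin{proof}
For three pairwise non-proportional vectors $a_i\in\Pi$, the matrices $a_ia_i^T$ form a basis of the three-dimensional space $\Sym(\Pi)$. This gives (i).

If the conclusion of (ii) fails, then by (i) there are kink directions $\R a_1,\dots,\R a_5$, any three of which are linearly independent. Choose $p\perp a_2,a_3$ and $p'\perp a_4,a_5$, neither of them orthogonal to $a_1$. The functional $X\mapsto\ip{p,Xp'}$ vanishes at $a_ia_i^T$ exactly for $i\neq1$. Permuting the indices, we see that the five matrices $a_ia_i^T$ are linearly independent, which contradicts $\dim V(\K)\le4$.

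The last assertions follow because $N$ matrices give $\dim V(\K)\le N-1$.
\end{proof}

\subsection{Open mappings and their branch sets}

Let $U\subset\R^s$ be open and connected, and let $\Phi:U\to\R^s$ be continuous. By \cite[Theorem 9.43]{RW}, $\Phi^{-1}$ has the Aubin property around $(\Phi(\bar z),\bar z)$ if and only if, for some $c>0$ and after shrinking $U$ around $\bar z$,
\begin{equation}\label{EqCover}
\Phi(\B(z,r))\supset\B(\Phi(z),cr)\quad\text{whenever }\B(z,r)\subset U.
\end{equation}
Under \eqref{EqCover} one has $|\det\nabla\Phi|\ge c^s$ at each point of differentiability.

The \emph{branch set} $\Sigma(\Phi)$ is the relatively closed set of points having no neighborhood on which $\Phi$ is injective. On $U\setminus\Sigma(\Phi)$ the mapping is a local homeomorphism. There it has a locally constant \emph{orientation} (local degree) $\pm1$, which is the sign of $\det\nabla\Phi$ wherever this determinant exists and is nonzero. The mapping is \emph{discrete} if all its fibers are discrete. We use four known results, the first two for $s\ge2$.

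\begin{enumerate}
\item[(T1)] If $\Phi$ is Lipschitzian and, for some $\delta>0$, either $\det\nabla\Phi\ge\delta$ a.e.\ or $\det\nabla\Phi\le-\delta$ a.e., then $\Phi$ is discrete and open and satisfies \eqref{EqCover} for some $c>0$. (Discreteness and openness are Reshetnyak's theorem \cite[Section I.4]{Ri}. By \cite[Theorem 2.16]{MV}, $\Phi$ changes the length of paths by a bounded factor. Lifting segments \cite[Section II.3]{Ri} then gives \eqref{EqCover}.)

\item[(T2)] (\cite{Va}, \cite[Section I.4]{Ri}.) Let $\Phi$ be discrete and open. Then $U\setminus\Sigma(\Phi)$ is connected. Each $z\in U$ has an integer multiplicity $i(z)\ge1$, and $i(z)\geq2$ exactly on $\Sigma(\Phi)$. Let $Y_\rho$ be the open ball of radius $\rho$ about $\Phi(z)$, and let $U_\rho$ be the component of $\Phi^{-1}(Y_\rho)$ containing $z$. The sets $U_\rho$ shrink to $z$ as $\rho\downarrow0$. For small $\rho$, the mapping $\Phi:U_\rho\to Y_\rho$ is proper, the multiplicities in each of its fibers add up to $i(z)$, and $U_{\rho'}=U_\rho\cap\Phi^{-1}(Y_{\rho'})$ for $\rho'<\rho$.

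\item[(T3)] (\cite[Section 4]{BJLPS}.) A Lipschitzian mapping $\R^2\to\R^2$ satisfying \eqref{EqCover} is discrete.

\item[(T4)] (Smith \cite{Sm}, see also \cite[Chapter V]{Bo}.) The fixed point set of a homeomorphism of prime order of a manifold is locally connected.
\end{enumerate}

\section{On the branching of gradient mappings}

We write $h\in\CM(U)$ if $h:U\to\R$ is differentiable and $\nabla h$ is $M$-Lipschitzian and satisfies \eqref{EqCover}. Our first lemma says that two points with the same gradient can be pulled apart.

\begin{lemma}\label{LemPull}
Let $h\in\CM(U)$ and $\B(z_0,R)\subset U$. If $\nabla h$ is not injective on the interior of $\B(z_0,R/2)$, then there are $z_1,z_2\in\B(z_0,R)$ with
\[\nabla h(z_1)=\nabla h(z_2),\qquad \norm{z_1-z_2}\ge\frac{cR}{4M}.\]
\end{lemma}

\begin{proof}
Let $\Gamma$ be the compact set of pairs $(z_1,z_2)\in\B(z_0,R)^2$ with a common gradient $v$, and define on $\Gamma$
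\[d(z_1,z_2):=h(z_1)-h(z_2)-\ip{v,z_1-z_2}.\]
Then $d$ is antisymmetric and $|d|\le\frac M2\norm{z_1-z_2}^2$.

Suppose that $(z_1,z_2)\in\Gamma$ consists of two distinct interior points of the ball, and put $e:=(z_1-z_2)/\norm{z_1-z_2}$. For small $t>0$, \eqref{EqCover} provides $z_i^t\in\B(z_i,t/c)$ with $\nabla h(z_i^t)=v-te$. Since $h(z_i^t)=h(z_i)+\ip{v,z_i^t-z_i}+O(t^2)$, we get
\begin{equation}\label{EqMove}
d(z_1^t,z_2^t)=d(z_1,z_2)+t\norm{z_1-z_2}+O(t^2).
\end{equation}
By the hypothesis, antisymmetry and \eqref{EqMove}, there is a pair $(p_1,p_2)\in\Gamma$ in $\B(z_0,R/2)$ with $d(p_1,p_2)>0$. Let $(z_1,z_2)$ maximize
\[\sqrt{\max\{d(z_1,z_2),0\}}-\frac{c}{2\sqrt M}\max_i\norm{z_i-p_i}\]
over $\Gamma$. The maximum is positive, so $d(z_1,z_2)>0$ and $z_1\neq z_2$.

If both points were interior to $\B(z_0,R)$, passing to $(z_1^t,z_2^t)$ would raise the square root by
\[\frac{t\norm{z_1-z_2}}{2\sqrt{d(z_1,z_2)}}+O(t^2)\ge\frac t{\sqrt{2M}}+O(t^2)\]
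and the penalty by at most $t/(2\sqrt M)$. This contradicts maximality. Hence $\max_i\norm{z_i-p_i}\ge R/2$, and positivity of the maximum gives $\sqrt M\norm{z_1-z_2}\ge\sqrt{d(z_1,z_2)}\ge cR/(4\sqrt M)$.
\end{proof}

Let $h\in\CM(U)$, $z_k\to\bar z\in U$ and $r_k\downarrow0$. By the Arzel\`a--Ascoli theorem, a subsequence of the functions
\[h_k(z):=r_k^{-2}\big(h(z_k+r_kz)-h(z_k)-r_k\ip{\nabla h(z_k),z}\big)\]
converges locally uniformly together with the gradients. We pass to this subsequence and call the limit $u$ a \emph{blow-up} of $h$ at $\bar z$. It is \emph{centered} if $z_k=\bar z$ for all $k$. Since closed balls are compact, \eqref{EqCover} passes to the limit, and so $u\in\CM(\R^s)$.

\begin{lemma}\label{LemBlow}
In this situation the following holds.
\begin{enumerate}
\item[(i)] Almost everywhere, $\nabla^2u$ belongs to the affine hull of $\onabla^2h(\bar z)$.
\item[(ii)] If $z\notin\Sigma(\nabla u)$, then for large $k$ we have $z\notin\Sigma(\nabla h_k)$, and $\nabla h_k$ and $\nabla u$ have the same orientation at $z$.
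\item[(iii)] If $\bar z\in\Sigma(\nabla h)$ and $u$ is centered, then $0\in\Sigma(\nabla u)$. Consequently $\nabla h$ is not differentiable at any point of $\Sigma(\nabla h)$, and this set has measure zero.
\end{enumerate}
\end{lemma}

\begin{proof}
On bounded sets, the distance of $\nabla^2h_k$ to $\onabla^2h(\bar z)$ tends to zero uniformly, and $\nabla^2h_k\to\nabla^2u$ weakly$^*$ in $L^\infty$. This proves (i).

For (ii), let $\nabla u$ be injective on $\B(z,R)$. Then $\nabla h_k$ is injective on the interior of $\B(z,R/2)$ for large $k$. Otherwise the pairs from Lemma \ref{LemPull} would have a limit consisting of two distinct points of $\B(z,R)$ with the same value of $\nabla u$. The orientations agree because the Brouwer degree on $\B(z,R/4)$ is stable under uniform convergence.

The first claim of (iii) is (ii) with $z=0$. At a point of differentiability of $\nabla h$, the gradient of the centered blow-up is linear and open, hence injective. Rademacher's theorem completes the proof.
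\end{proof}

Next we determine the blow-ups when there are finitely many kink directions.

\begin{lemma}\label{LemRidge}
Let $\K\subset\Sym^s$ have exactly the kink directions $\R a_1,\dots,\R a_l$, where $l\ge0$. Let $u:\R^s\to\R$ have a Lipschitzian gradient, with $\nabla^2u$ in the affine hull of $\K$ a.e. Then
\begin{equation}\label{EqRidge}
\nabla u(z)=v_0+H_0z+\sum_{i=1}^l\theta_i(\ip{a_i,z})\,a_i
\end{equation}
with $v_0\in\R^s$, $H_0\in\Sym^s$ and Lipschitzian functions $\theta_i:\R\to\R$.
\end{lemma}

\begin{proof}
After subtracting a quadratic form from $u$, the bounded function $w:=\nabla^2u$ takes its values in $V(\K)$. For $S\in\Sym^s$ orthogonal to $V(\K)$, the Fourier transform of the identity $\ip{S,w}=0$ reads $\ip{\xi,S\xi}\hat u=0$ in the sense of tempered distributions. If $\xi\xi^T\notin V(\K)$, one can choose such an $S$ with $\ip{\xi,S\xi}\ne0$. Thus $\hat u$ and $\hat w$ are supported in $\{0\}\cup\bigcup_i\R a_i$.

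Average the translates $w(\cdot+t)$ over $t\in a_i^\perp\cap\B(0,R)$, and let $w_i$ be a weak$^*$ limit of these averages along a sequence $R\to\infty$. Then $w_i$ is bounded, symmetric and invariant under translations in $a_i^\perp$. Like every Hessian, it satisfies $\partial_p(w_ie)=\partial_e(w_ip)$ for all vectors $e,p$. Hence $w_ie$ is constant for $e\perp a_i$, and by symmetry
\[w_i(z)=C_i+\beta_i(\ip{a_i,z})a_ia_i^T,\qquad C_i\in\Sym^s,\ \beta_i\in L^\infty(\R).\]
In particular, $\hat w_i$ is supported in $\R a_i$.

Let $0\neq\xi\in\R a_i$. Take a Schwartz function $\varrho$ with $\hat\varrho(\xi)\ne0$ such that the support of $\hat\varrho$ is compact and misses the other lines. Then $\varrho*w_j=0$ for $j\ne i$. The Fourier transform of $\varrho*w$ has compact support in $\R a_i$, so for $e\perp a_i$ it is annihilated by a power of $\ip{e,\cdot}$. Therefore $\varrho*w$ is a polynomial on each line parallel to $e$. Being bounded, it is constant on these lines. It is thus unchanged by the averaging, i.e., $\varrho*w_i=\varrho*w$.

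We conclude that the Fourier transform of the bounded function $w-\sum_iw_i$ is supported in $\{0\}$. This function is therefore constant, and integration yields \eqref{EqRidge}.
\end{proof}

\begin{proposition}\label{PropRidge}
Let $u\in\CM(\R^s)$ satisfy \eqref{EqRidge}, where any three or fewer of the vectors $a_i$ are linearly independent. Then $\Sigma(\nabla u)=\emptyset$.
\end{proposition}

\begin{proof}
Put $\Phi:=\nabla u$ and $\Sigma:=\Sigma(\Phi)$. We use induction on $l$. For $l=0$ the mapping is affine and open, hence injective.

For $l=1$ let $\pi$ be the orthogonal projection onto $a_1^\perp$. The mapping $\pi\Phi:\R^s\to a_1^\perp$ is affine and open, so the preimage under $\Phi$ of any line parallel to $a_1$ is a line. The restriction of $\Phi$ to this full preimage is a continuous open mapping between lines and thus strictly monotone. Hence $\Phi$ is injective.

Now let $l\ge2$.

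\medskip
\noindent{\bf Step 1: Location of $\Sigma$.} Let $Z_i\subset\R$ be the null set on which $\theta_i$ is not differentiable. Suppose that $z\in\Sigma$ and $\ip{a_i,z}\notin Z_i$ for some $i$. Along a subsequence, the rescalings of all $\theta_j$ at $\ip{a_j,z}$ converge, and the limit for $j=i$ is linear. So $u$ has a centered blow-up at $z$ of the form \eqref{EqRidge} with $l-1$ terms. By Lemma \ref{LemBlow}(iii) this contradicts the induction hypothesis. Therefore
\begin{equation}\label{EqLoc}
\ip{a_i,z}\in Z_i\quad\text{for all }z\in\Sigma\text{ and }i=1,\dots,l.
\end{equation}

Let $p:=\min\{l,3\}$ and take linear coordinates on $\R^s$ starting with $\ip{a_1,\cdot},\dots,\ip{a_p,\cdot}$. We claim that, for every open coordinate box $D$, the set $D\setminus\Sigma$ is connected, and simply connected if $p=3$.

Indeed, $D$ is exhausted by compact boxes carrying arbitrarily fine rectangular grids whose grid values in the $i$-th coordinate avoid $Z_i$ for $i\le p$. On a cell of dimension at most $p-1$, one of the first $p$ coordinates equals a grid value. By \eqref{EqLoc}, the $(p-1)$-skeleton misses $\Sigma$. As $\Sigma$ is closed, given points or loops in $D\setminus\Sigma$ can be deformed within $D\setminus\Sigma$ into the $1$-skeleton of a sufficiently fine grid. The claim follows because the $1$-skeleton is connected and the $2$-skeleton is simply connected.

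Since $\Sigma$ is nowhere dense, the claim shows that it disconnects no connected open set. So $\Phi$ has a single orientation $\varepsilon\in\{\pm1\}$ on $\R^s\setminus\Sigma$, and
\begin{equation}\label{EqSign}
\varepsilon\det\nabla\Phi\ge c^s\quad\text{a.e.}
\end{equation}

\noindent{\bf Step 2: The case $l=2$.} Put $H(t_1,t_2):=H_0+t_1a_1a_1^T+t_2a_2a_2^T$. Its determinant is affine in each variable separately. Since $a_1,a_2$ are independent, \eqref{EqSign} says that $\varepsilon\det H(\theta_1'(\sigma_1),\theta_2'(\sigma_2))\ge c^s$ for a.e.\ $(\sigma_1,\sigma_2)\in\R^2$.

Given $z\ne z'$, let $I_i$ be the interval between $\ip{a_i,z}$ and $\ip{a_i,z'}$, or $[0,1]$ if these numbers coincide. Let $t_i$ be the mean of $\theta_i'$ over $I_i$. Averaging over $I_1\times I_2$ gives $\varepsilon\det H(t_1,t_2)\ge c^s$. Hence $\Phi(z)-\Phi(z')=H(t_1,t_2)(z-z')\ne0$.

\medskip
\noindent{\bf Step 3: The case $l\ge3$.} By \eqref{EqSign} and (T1), $\Phi$ is discrete and open. Assume that $\Sigma\ne\emptyset$, choose $z\in\Sigma$ of smallest multiplicity $d\ge2$, and take $U_\rho$, $Y_\rho$ as in (T2). By the minimality of $d$, each point of $\Sigma\cap U_\rho$ is the only point of $U_\rho$ in its fiber. So for all small $\rho$ the proper local homeomorphism
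\begin{equation}\label{EqCov}
\Phi:\ U_\rho\setminus\Sigma\ \to\ Y_\rho\setminus\Phi(\Sigma\cap U_\rho)
\end{equation}
is a $d$-sheeted covering. Its total space is connected by Step 1.

Fix such a $\rho$, an open box $D$ with $z\in D\subset U_\rho$, and $\rho'<\rho$ with $U_{\rho'}\subset D$. Since $D\setminus\Sigma$ is simply connected, $\Phi|_{D\setminus\Sigma}$ has $d$ lifts $\tau:D\setminus\Sigma\to U_\rho\setminus\Sigma$ through \eqref{EqCov}, and any two of them differ at every point. Because $\Phi\circ\tau=\Phi$, they map $U_{\rho'}\setminus\Sigma$ into itself. They are thus deck transformations of the connected finite covering \eqref{EqCov} with $\rho'$ in place of $\rho$, and its deck group has order $d$.

Choose $\tau$ of prime order in this group and extend it by the identity on $\Sigma\cap U_{\rho'}$. The extension is continuous. Indeed, if $z_k\to z'\in\Sigma\cap U_{\rho'}$, then by properness the points $\tau(z_k)$ stay in a compact subset of $U_{\rho'}$. Their cluster points lie in the fiber of $z'$ and hence equal $z'$. So $\tau$ is a homeomorphism of prime order of $U_{\rho'}$ with fixed point set $\Sigma\cap U_{\rho'}$. By (T4) this set is locally connected.

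Let $T:=\{a_1,\dots,a_l\}^\perp$, a subspace of codimension at least three. Null sets contain no intervals, so by \eqref{EqLoc} every connected subset of $\Sigma$ lies in a translate of $T$. On the other hand, $\Phi(\cdot+t)=\Phi+H_0t$ for $t\in T$, whence $\Sigma+T=\Sigma$. Thus $\Sigma$ coincides with $z+T$ near $z$.

The set $\{z+t\mid t\in T,\ \norm{H_0t}<\rho\}$ is connected and hence contained in $U_\rho$. For small $\rho$ the base of \eqref{EqCov} is therefore $Y_\rho\setminus(\Phi(z)+H_0T)$. A ball minus an affine subspace of codimension at least three is simply connected. This forces $d=1$, a contradiction.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{ThGrad}
Let $h\in\CM(U)$ and $\bar z\in U$. If $\onabla^2h(\bar z)$ has finitely many kink directions, then $\nabla h$ is injective near $\bar z$.
\end{theorem}

\begin{proof}
By Lemmas \ref{LemBlow}(i) and \ref{LemRidge}, a centered blow-up $u$ at $\bar z$ satisfies \eqref{EqRidge}. By Lemma \ref{LemKink}(i), Proposition \ref{PropRidge} applies and gives $\Sigma(\nabla u)=\emptyset$. Lemma \ref{LemBlow}(iii) yields $\bar z\notin\Sigma(\nabla h)$.
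\end{proof}

In the exceptional case of Lemma \ref{LemKink} a weaker conclusion remains true.

\begin{proposition}\label{PropPlane}
Let $h\in\CM(U)$, $\bar z\in U$ and $V(\onabla^2h(\bar z))\subset\Sym(\Pi)$ for a plane $\Pi$. Then the matrices in $\onabla^2h(\bar z)$ have nonzero determinants of the same sign.
\end{proposition}

\begin{proof}
Let $u$ be any blow-up at $\bar z$, and let $\pi$ be the orthogonal projection onto $\Pi^\perp$. By Lemma \ref{LemBlow}(i), the open mapping $\pi\nabla u:\R^s\to\Pi^\perp$ is affine. The preimage under $\nabla u$ of a translate of $\Pi$ is therefore an affine plane. The restriction of $\nabla u$ to this full preimage inherits \eqref{EqCover}, as a mapping between planes. By (T3), $\nabla u$ is discrete. By (T2), it has a single orientation off the null set $\Sigma(\nabla u)$.

The determinants in question have modulus at least $c^s$. Suppose that both signs occur. Let $O_\pm$ be the open subsets of $U\setminus\Sigma(\nabla h)$ on which the orientation is $\pm1$. By Lemma \ref{LemBlow}(iii), $\bar z$ lies in the closure of both. Choose $p_k^\pm\to\bar z$ and $r_k\downarrow0$ with $\B(p_k^\pm,r_k)\subset O_\pm$. By continuity there is $z_k\in[p_k^-,p_k^+]$ such that $O_+$ occupies exactly half of the volume of $\B(z_k,r_k)$.

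Take a blow-up along $(z_k,r_k)$. By the first paragraph, Lemma \ref{LemBlow}(ii) and dominated convergence, this volume fraction tends to $0$ or $1$ along a subsequence, which is impossible.
\end{proof}

\section{The KKT-mapping for small SC derivatives}

The data in this section are subject to the following conditions only.

\begin{assumption}
$f$ and $F$ are of class $C^2$ near $\bar x$, $g$ is proper, l.s.c.\ and convex, and $(\bar x,\bar y^*)\in\SKKT(0,0)$.
\end{assumption}

All properties of $\SKKT$ are understood around $((0,0),(\bar x,\bar y^*))$. Put $\bar y:=F(\bar x)$, $A:=\nabla F(\bar x)$ and $H:=\nabla^2_{xx}\lag(\bar x,\bar y^*)$. Let $\J$ be as in \eqref{EqSC}, and define
\[\Delta(B):=\det\begin{pmatrix}H&A^T(I-B)\\A&-B\end{pmatrix}.\]
The link with Section 3 is the augmented Lagrangian
\[h(x,y):=f(x)+e_g(F(x)+y)-\tfrac12\norm y^2,\]
considered near $\bar z:=(\bar x,\bar y^*)$. Here $e_g$ is the Moreau envelope, so that $\nabla e_g=I-\prox_g$ and $\nabla h$ is Lipschitzian near $\bar z$.

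\begin{lemma}\label{LemAug}
\begin{enumerate}
\item[(i)] $\SKKT$ has the Aubin property, respectively a single-valued Lipschitzian localization, if and only if $(\nabla h)^{-1}$ has it around $(0,\bar z)$.
\item[(ii)] Let $C:=(A\ \ I)$. There is $K_0\in\Sym^{n+m}$ such that
\[\onabla^2h(\bar z)=\{K_0-C^TBC\mid B\in\J\},\qquad \det(K_0-C^TBC)=\Delta(B).\]
The kink directions of $\onabla^2h(\bar z)$ are the images under $C^T$ of those of $\J$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\nabla h(x,y)=(\nabla_x\lag(x,y^*),y^*-y)$ with $y^*=\nabla e_g(F(x)+y)$. The last equation is equivalent to $y^*\in\partial g(F(x)+y-y^*)$. Hence
\[(\nabla h)^{-1}(a^*,-b)=\SKKT(a^*,b)+(0,b),\]
which proves (i).

The formula for $\nabla h$ shows that it is differentiable at $(x,y)$ exactly when $\prox_g$ is differentiable at $F(x)+y$. Differentiating and passing to limits, we find that $\onabla^2h(\bar z)$ consists of the matrices
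\[\begin{pmatrix}H+A^T(I-B)A&A^T(I-B)\\(I-B)A&-B\end{pmatrix}=\begin{pmatrix}H+A^TA&A^T\\A&0\end{pmatrix}-C^TBC,\qquad B\in\J.\]
Subtracting the second block column times $A$ from the first one shows that the determinant is $\Delta(B)$. Finally, $aa^T=C^TXC$ forces $a=C^T\xi$ for some $\xi$, and then $X=\xi\xi^T$ because $C$ is surjective.
\end{proof}

The next theorem answers the question from the introduction.

\begin{theorem}\label{ThMain}
Suppose that $\Sp(\partial g)(\bar y,\bar y^*)$ has at most three elements or, more generally, finitely many kink directions. Then the three statements below are equivalent.
\begin{enumerate}
\item[(i)] The numbers $\Delta(B)$, $B\in\J$, are all positive or all negative.
\item[(ii)] $\SKKT$ has the Aubin property.
\item[(iii)] $\SKKT$ has a single-valued Lipschitzian localization.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{LemKink}, there are finitely many kink directions in either case. We use Lemma \ref{LemAug} throughout.

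{\bf (i)$\Rightarrow$(ii):} The set $\onabla^2h(\bar z)$ is compact, and the Hessians at points near $\bar z$ are close to it. So their determinants have one sign and are bounded away from zero, and (T1) applies.

{\bf (ii)$\Rightarrow$(iii):} We have $h\in\CM(U)$ for an open ball $U$ about $\bar z$ and suitable $M,c$. By Theorem \ref{ThGrad}, $\nabla h$ is injective near $\bar z$. Its local inverse is Lipschitzian by \eqref{EqCover}.

{\bf (iii)$\Rightarrow$(i):} Near $\bar z$, the mapping $\nabla h$ satisfies \eqref{EqCover} and is a homeomorphism with a single orientation $\varepsilon$. Hence $\varepsilon\det\nabla^2h\ge c^{n+m}$ wherever the Hessian exists, and this inequality passes to $\onabla^2h(\bar z)$.
\end{proof}

Note that the hypothesis on the SC derivative was used only for (ii)$\Rightarrow$(iii).

\begin{theorem}\label{ThFour}
Suppose that $\Sp(\partial g)(\bar y,\bar y^*)$ has four elements. Then statements (i) and (ii) of Theorem \ref{ThMain} are equivalent. If they hold and (iii) fails, the four subspaces contain a common subspace of dimension $m-2$.
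\end{theorem}

\begin{proof}
By Theorem \ref{ThMain} and Lemma \ref{LemKink} we may assume that $V(\J)=\Sym(\Pi)$ for a plane $\Pi$. Then $V(\onabla^2h(\bar z))=\Sym(C^T\Pi)$, and Proposition \ref{PropPlane} gives (ii)$\Rightarrow$(i). The converse holds for every $g$. Moreover, the matrices $B\in\J$ agree on $\Pi^\perp$. So the subspace $\{(Bp,(I-B)p)\mid p\in\Pi^\perp\}$, which has dimension $m-2$, does not depend on $B$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The test (i) does not require the proximal mapping. If $\rge(B,I-B)=\rge(P,W)$, then $P=B(P+W)$ and $W=(I-B)(P+W)$. Therefore
\[\det\begin{pmatrix}H&A^TW\\A&-P\end{pmatrix}=\Delta(B)\det(P+W).\]
For the bases $(P,W)$ used in \cite{GO26}, the matrix $P+W=I+PWP$ is positive definite.
\item Finiteness of the kink directions allows large SC derivatives. It holds whenever the matrices in $\J$ commute. Since the rank-one matrices form a cone of dimension $m$ in $\Sym^m$, it also holds whenever $V(\J)$ lies in a generic subspace of codimension $m-1$.
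\end{enumerate}
\end{remark}

Drusvyatskiy, Mordukhovich and Nghia \cite[Conjecture 4.7]{DMN} conjectured that, at a local minimizer of a prox-regular and subdifferentially continuous function, metric regularity of the subdifferential implies strong metric regularity. For up to three subspaces this holds even without minimality.

\begin{corollary}
Let the l.s.c.\ function $\psi$ be prox-regular and subdifferentially continuous at $\bar x$ for $0$, and let $\Sp(\partial\psi)(\bar x,0)$ have at most three elements. If $\partial\psi$ is metrically regular around $(\bar x,0)$, then it is strongly metrically regular there.
\end{corollary}

\begin{proof}
Adding the indicator of a small ball, we may assume that $\psi$ is bounded below. By \cite[Proposition 13.37]{RW}, for small $\lambda>0$ its Moreau envelope $\psi_\lambda$ has a Lipschitzian gradient near $\bar x$, and locally $(\nabla\psi_\lambda)^{-1}=\lambda I+(\partial\psi)^{-1}$. So both regularity properties transfer between $\partial\psi$ and $\nabla\psi_\lambda$. The two graphs differ locally by a linear isomorphism, whence $\onabla^2\psi_\lambda(\bar x)$ has at most three elements. Now apply Lemma \ref{LemKink} and Theorem \ref{ThGrad}.
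\end{proof}

It remains to see what is lost with four subspaces. Below, $D^*$ is the limiting coderivative.

\begin{theorem}\label{ThTwin}
Let $n=m=2$, $f(x)=-\frac32\norm x^2$, $F(x)=x$ and $(\bar x,\bar y^*)=(0,0)$. There are convex functions $g_1,g_2$ with Lipschitzian gradients vanishing at $0$ such that:
\begin{enumerate}
\item[(i)] $\Sp(\partial g_1)(0,0)=\Sp(\partial g_2)(0,0)$ has four elements, and $D^*(\partial g_1)(0,0)=D^*(\partial g_2)(0,0)$;
\item[(ii)] for $g=g_1$, the mapping $\SKKT$ has the Aubin property but no single-valued localization;
\item[(iii)] for $g=g_2$, the mapping $\SKKT$ is single-valued and Lipschitzian on $\R^2\times\R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
We take $g_i=u_i+\frac32\norm\cdot^2$. Then
\begin{equation}\label{EqEx}
\SKKT(a^*,b)=\{(x,a^*+3x)\mid\nabla u_i(x+b)=a^*-3b\}.
\end{equation}
The SC derivative consists of the subspaces $\rge(I,K+3I)$ with $K\in\onabla^2u_i(0)$. By \cite[Proposition 9.24]{RW}, $D^*(\partial g_i)(0,0)(w)=\partial\ip{w,\nabla u_i}(0)+3w$. Put
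\[H_1=\begin{pmatrix}0&1\\1&-2\end{pmatrix},\quad H_2=\begin{pmatrix}2&-1\\-1&0\end{pmatrix},\quad H_3=\begin{pmatrix}-2&-1\\-1&0\end{pmatrix},\quad H_4=\begin{pmatrix}0&1\\1&2\end{pmatrix}\]
and $H_5:=H_1$. Each $H_j$ has determinant $-1$ and norm $1+\sqrt2$, and each $H_{j+1}-H_j$ has rank one. So the determinant equals $-1$ on the whole polygon $\mathcal P:=\bigcup_j[H_j,H_{j+1}]$. All singular values of matrices within distance $\frac15$ of $\mathcal P$ therefore lie in $(\frac15,3)$. The Hessians of $u_1$ and $u_2$ will be such matrices, which makes $g_1$ and $g_2$ convex.

\medskip
\noindent{\bf The function $u_1$.} Up to sign, we take the function from \cite[Example BE.4]{KK},
\[u_1(x):={\rm sign}(x_1x_2)\min\{|x_1|,|x_2|\}\,(|x_1|-|x_2|).\]
It is even and of class $C^1$. On the eight sectors between the axes and the diagonals, counted counterclockwise from the positive $x_1$-axis, it is quadratic with Hessians $H_1,\dots,H_4,H_1,\dots,H_4$. The gradient maps these sectors onto consecutive sectors of opening $3\pi/4$. So every nonzero vector has three preimages, and by homogeneity they tend to $0$ with the vector.

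Further, $\J=\{B_j:=(H_j+4I)^{-1}\}$ and $\Delta(B)=\det(4B-I)$. Thus $\Delta(B_j)=\det B_j\det H_j<0$, and (ii) follows from Theorem \ref{ThFour} and \eqref{EqEx}.

\medskip
\noindent{\bf Lenses.} For $\eta>0$ let $\vartheta$ be the even $C^1$ function with support $[-1-1/\eta,1+1/\eta]$ such that $\vartheta''=1$ on $(-1,1)$ and $\vartheta''=-\eta$ on the rest of the support. Put $\Theta(\omega,t):=\omega^2\vartheta(t/\omega)$ for $\omega>0$ and $\Theta:=0$ otherwise. This function is piecewise quadratic and of class $C^1$. For $\sigma>0$, the function
\[\phi(x):=\Theta\big(\sigma(1-x_1^2),x_2\big)\]
has compact support and a Lipschitzian gradient.

Off four parabolic arcs joining the points $(\pm1,0)$, it is locally a polynomial with $\nabla^2\phi=\beta e_2e_2^T+O(\sigma)$, where the constant depends on $\eta$. Here $\beta=1$ on the open \emph{core} $\{|x_2|<\sigma(1-x_1^2)\}$ and $\beta\in\{-\eta,0\}$ elsewhere. Across the open arcs the Hessian jumps, so it does not exist on them. At $(\pm1,0)$ it can only be $0$, since $\phi$ vanishes for $|x_1|\ge1$.

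Let a symmetric rank-one matrix $R$, a number $\epsilon>0$ and a nonempty open set be given. Choose first $\eta$ and then $\sigma$ small, rotate $\phi$, multiply it by a constant, and rescale it to $r^2\phi((\cdot-x_0)/r)$. This produces a function with compact support in the given set whose Hessians are within $\epsilon$ of $R$ on the core and within $\epsilon$ of $0$ elsewhere. We call it an \emph{$(R,\epsilon)$-lens}.

\medskip
\noindent{\bf The function $u_2$.} For $k\ge1$ let $D_k$ be the open disc with center $(2^{-k},0)$ and radius $8^{-k}$, and put $\epsilon_k:=1/(20k)$. The closures of these discs are disjoint. For $j=1,\dots,4$ choose an $(H_{j+1}-H_j,\epsilon_k)$-lens $\phi_{k,j}$. The first is supported in $D_k$, and each later one in the core of its predecessor. Define
\[u_2(x):=\tfrac12\ip{x,H_1x}+\sum_{k\ge1}\sum_{j=1}^4\phi_{k,j}(x).\]
On $D_k$, every Hessian is within $4\epsilon_k$ of some $H_j$, and every $j$ occurs. Outside the discs the Hessian is $H_1$. This includes the origin, because $\nabla u_2(x)-H_1x=O(8^{-k})$ on $D_k$. So $\nabla u_2$ is Lipschitzian and
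\[\onabla^2u_2(0)=\{H_1,\dots,H_4\}=\onabla^2u_1(0).\]
The nesting of the lenses also gives the following property.
\begin{itemize}
\item[$(*)$] Each point of $D_k$ has a neighborhood on which all Hessians are within $4\epsilon_k$ of one and the same edge of $\mathcal P$.
\end{itemize}

Let $\Phi_N$ be the gradient obtained by keeping only the terms with $k\le N$. The $\frac15$-neighborhood of an edge is convex. So $(*)$ and the mean value theorem give $\norm{\Phi_N(x)-\Phi_N(x')}\ge\frac15\norm{x-x'}$ near each point. Hence $\Phi_N$ is a local homeomorphism, and it is proper because it equals $H_1x$ outside a compact set. It is therefore a homeomorphism of $\R^2$. Its inverse is locally, hence globally, $5$-Lipschitzian.

Letting $N\to\infty$, we get $\norm{\nabla u_2(x)-\nabla u_2(x')}\ge\frac15\norm{x-x'}$ on all of $\R^2$. The range of $\nabla u_2$ is thus closed, and it is open by invariance of domain. With \eqref{EqEx} this proves (iii).

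\medskip
\noindent{\bf The coderivatives.} Fix $w\in\R^2$ and put $\zeta_i:=\ip{w,\nabla u_i}$. We show that $\partial\zeta_i(0)=\mathcal Pw$ for $i=1,2$.

A regular subgradient at $x\ne0$ lies in the convex hull of the limiting gradients at $x$. So it belongs to $\mathcal Pw$ for $i=1$, and by $(*)$ its distance to $\mathcal Pw$ tends to zero with $x$ for $i=2$. At the origin the only possible regular subgradient is $H_1w$. For $\zeta_2$ this follows from differentiability. The odd, positively homogeneous function $\zeta_1$ has a regular subgradient at $0$ only if it is linear. Thus $\partial\zeta_i(0)\subset\mathcal Pw$.

For the converse, consider a continuous function which is smooth up to a smooth curve from both sides. If the normal derivative jumps upwards, or does not jump, when the curve is crossed at some point, then the regular subdifferential there is the segment between the two one-sided gradients. For $u_1$, the jump from $H_j$ to $H_{j+1}$ occurs on two opposite rays, with opposite crossing directions. For $\phi_{k,j}$, the Hessian jumps by the same matrix on entering the core at the two points corresponding to $(0,\pm\sigma)$, again with opposite crossing directions. In each case the observation applies to $\zeta_i$ at one of the two places. Letting these places tend to the origin gives $[H_jw,H_{j+1}w]\subset\partial\zeta_i(0)$. This completes the proof of (i).
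\end{proof}

\begin{remark}
\begin{enumerate}
\item For three subspaces, the statements of Theorem \ref{ThMain} are weaker than the nonsingularity of Clarke's generalized Jacobian. Keep only the lenses with $j=1,2$ in $u_2$. Then $\J=\{B_1,B_2,B_3\}$ and $\Delta<0$ on $\J$. But $\frac12(B_1+B_3)=\frac37I$ and $\Delta(\frac37I)>0$, so $\Delta$ vanishes somewhere on the convex hull of $\J$.
\item Let $V\subset\Sym^m$ be a subspace with $\dim V\le4$. Then the Aubin property implies strong regularity for all problems with $V(\J)\subset V$ if and only if $V$ contains $\Sym(\Pi)$ for no plane $\Pi$. Sufficiency follows from Lemma \ref{LemKink}(ii) and Theorem \ref{ThMain}. For necessity, use the problem with $g_1$ on $\Pi$, and take $f=0$, $F(x)=x$, $g=\frac12\norm\cdot^2$ on $\Pi^\perp$.
\end{enumerate}
\end{remark}

\section{Conclusion}

We have examined what the size of the SC derivative says about the KKT-mapping of \eqref{EqP}, without assuming optimality, definability or directional differentiability. The outcome is as follows.
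\begin{enumerate}
\item[(i)] With at most three subspaces, or finitely many kink directions, coherent orientation, the Aubin property and strong regularity coincide.
\item[(ii)] With four subspaces, coherent orientation and the Aubin property coincide.
\item[(iii)] With four subspaces, the SC derivative and the limiting coderivative together do not determine strong regularity.
\end{enumerate}
Our arguments leave open whether (i) extends to infinitely many kink directions no three of which are coplanar. By Lemma \ref{LemKink}, this case requires at least six subspaces. They also leave open whether (ii) holds for every SC derivative.

\end{document}
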